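# Testing Microbiome Community Differences from Read Counts: A Bootstrap Approach at the Optimal Sequencing Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The size and power guarantees of bootstrap tests for high-dimensional compositional means assume that the compositions are observed exactly. Sequencing supplies only counts, which may be zero. We remove this assumption from the multi-sample theorems of Bhattacharjee et al. (2026) and determine the sequencing depth needed to do so. Suppose that there are $N$ samples, $p$ taxa and $D$ reads per taxon, and that the rescaled abundances have a bounded negative moment of order $a$. In polynomial dimension, our test reproduces the bootstrap p-value of the unobserved compositions when $D\gg (N\log N)^{1/(2a)}/\log N$, and no procedure can do so otherwise. For log-normal tails, the threshold is $\exp\{(\tau+o(1))\sqrt{\log N}\}$, where $\tau$ is the tail parameter. By contrast, zero replacement can have type I error tending to one at depths almost as large as $\sqrt N$. A guarded version of our test keeps its level below these thresholds. It attains the minimax separation rate $\{\log(Np)/N\}^{1/2}+(D\log N)^{-a}$, also when $\log p$ grows like a power of $N$.

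**Keywords:** compositional data; empirical bootstrap; minimax testing; sampling zeros; sequencing depth.

## 1 Introduction

Microbiome studies compare the relative abundances of many taxa across a few groups of subjects. Following Aitchison (1982), the comparison is usually made through the means of the centered log-ratio (CLR) vectors. Cao, Lin and Li (2018) gave a max-norm test for two groups, and Xue and Yao (2020) calibrated two-sample maxima by the bootstrap. Bhattacharjee et al. (2026) proposed the empirical bootstrap test EBC for $K$ groups with unequal covariance matrices. Their main theorems show that EBC has asymptotic size $\alpha$ and detects differences of order $\{\log(Np)/N\}^{1/2}$, provided that $\log^7(Np)=o(N)$ and the moments are bounded.

The approximation theory behind such tests is now highly developed. Chernozhukov et al. (2022, 2023) validate the empirical bootstrap when $\log^5(Np)=o(N)$. Chernozhukov et al. (2026) obtain sharp Gaussian approximations without covariance restrictions, and Lopes and Masini (2026) obtain nearly root-$N$ rates for the Gaussian multiplier bootstrap. To apply any of these results to the CLR hypothesis, however, one needs the logarithms of the true proportions, and these are not observed.

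In practice the zero counts are replaced and the observed proportions are treated as exact, as in the simulations of Bhattacharjee et al. (2026). Tang et al. (2026) compare replacement methods, and Brill, Amir and Heller (2022) illustrate the inflation of type I error by pseudo-counts. Shi, Zhou and Zhang (2022) remove the leading bias in a regression problem by adding $1/2$ to each count. These works do not determine the depth at which the guarantees of EBC become attainable.

This article determines that depth. We replace the logarithm by an explicit score of the count and leave the statistic and the resampling scheme unchanged. The resulting theorems contain the size and power theorems of Bhattacharjee et al. (2026) as the case of infinite depth. They allow zeros, as well as depths that are random, differ between groups and depend on the composition. We also prove matching lower bounds that apply to every procedure based on the counts.

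Several ingredients come from earlier work. Harmonic-number, or digamma, corrections are familiar in entropy estimation (Grassberger, 2003). The pairing of unbiased polynomial estimation with moment-matching lower bounds follows Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016). A logarithmic gain in resolution like ours occurs in unseen-species prediction (Orlitsky, Suresh and Wu, 2016) and, for a different functional of a binomial mixture, in the preprint arXiv:2612.08876. Our polynomial is a product of Fejér kernels, in the manner of Ingham (1934).

Section 2 explains the role of depth. Sections 3 and 4 define the test and its computation. Section 5 lists the assumptions, Section 6 states the results, and Section 7 discusses their scope. All proofs are in Section 8.

## 2 Why Depth Matters: Rare Taxa and False Discoveries

A taxon of proportion $x$, sequenced with $M$ reads, has a binomial count. When $x$ is small and $Mx$ is large, the logarithm of its observed proportion has bias close to $-1/(2Mx)$. The group average of this bias depends on the depth and on the variability of the taxon. Two groups with equal CLR means can therefore appear to differ merely because their covariance matrices differ. The bootstrap is centered at the observed means and cannot detect this error. Theorem 5 shows that the effect can force rejection even when the table contains no zeros.

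This bias is avoidable. A second difficulty is not: sufficiently rare abundances cannot be distinguished from one another, although their logarithms are quite different. Our results place this limit at abundances of order $1/(M\log N)$.

## 3 Empirical Bootstrap Tests for High-Dimensional Count Data

### 3.1 Preliminaries

Fix $K\ge2$ and let $p\ge3$. Group $k$ has $n_k$ samples, and
$$N=\sum_kn_k,\qquad n=\min_kn_k,\qquad \Lambda=\log(Np).$$
Limits are taken as $n\to\infty$, and all distributions may change with $n$.

Sample $i$ of group $k$ has a latent composition $X_i^{(k)}$ in the open simplex of $\mathbb R^p$, a depth $M_i^{(k)}$, and observed counts
$$R_i^{(k)}\mid (X_i^{(k)},M_i^{(k)})\sim\operatorname{Multinomial}(M_i^{(k)},X_i^{(k)}).$$
These triples are independent across $(i,k)$ but need not be identically distributed.

Let $G_p=I_p-p^{-1}1_p1_p^T$ and $Z_i^{(k)}=G_p\log X_i^{(k)}$. The vectors of group $k$ have a common mean $\nu^{(k)}$ and average covariance matrix $\Gamma^{(k)}$. We test
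$$H_0:\ \nu^{(1)}=\dots=\nu^{(K)}.$$

For $x=(x^{(1)},\dots,x^{(K)})$, define the seminorm
$$\Psi(x)=\max_{k<l}\Big(\frac{n_kn_l}{n_k+n_l}\Big)^{1/2}\|x^{(k)}-x^{(l)}\|_\infty .$$
Let $\xi^{(k)}\sim\operatorname{Multinomial}(n_k;1/n_k,\dots,1/n_k)$ be independent of one another and of the samples. Write $P_*$ for probability over these weights only. The EBC statistic, its bootstrap version and its p-value are
$$T=\Psi\Big(\Big\{\frac1{n_k}\sum_iZ_i^{(k)}\Big\}_k\Big),\quad T^*=\Psi\Big(\Big\{\frac1{n_k}\sum_i(\xi_i^{(k)}-1)Z_i^{(k)}\Big\}_k\Big),\quad \wp=P_*(T^*\ge T).\tag{1}$$
For a fixed $\alpha\in(0,1)$, EBC rejects when $T$ exceeds the conditional $(1-\alpha)$ quantile of $T^*$, that is, when $\wp\le\alpha$. None of the quantities in (1) is observable at finite depth.

### 3.2 A Score for the Log Abundance

For an integer $d\ge1$, let
$$J_d(y)=\frac{4^{d-1}}{d^2}\prod_{t=1}^{d-1}\{\sin^2(\pi t/d)-y\}.$$
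The product formula for $\sin d\theta$ gives $J_d(0)=1$ and
$$J_d(\sin^2\theta)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2.\tag{2}$$
Given an integer $L\ge1$, put $d_i=\lceil L/(2i^2)\rceil$ and
$$Q(y)=\prod_{i\ge1}J_{d_i}(y)=\sum_{j=0}^LQ_jy^j.$$
All but finitely many factors equal one, and the degree is $\sum_i(d_i-1)\le L$.

Let $H_r=\sum_{t=1}^r1/t$, with $H_0=0$. For $M\ge4L$, $0\le t\le L$ and $0\le r\le M$, define
$$\phi_t=\binom Mt^{-1}\sum_{j=0}^tQ_j\Big(\frac M{4L}\Big)^j\binom{L-j}{t-j},\qquad h_M(r)=H_r-H_M+\sum_{r<t\le L}\frac{\phi_t}t.\tag{3}$$
The score $h_M$ is thus a shifted harmonic number, corrected only at counts below $L$. It is finite at zero. Unless stated otherwise, we take
$$L=\lceil(\log n)/30\rceil.$$

## 4 Computation and Implementation: P-values from Counts

**Step 1.** Apply $h_{M_i^{(k)}}$ to each entry of $R_i^{(k)}$, and set $\hat Z_i^{(k)}=G_p\,h_{M_i^{(k)}}(R_i^{(k)})$.

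**Step 2.** Compute $\hat T$ and $\hat T^*$ from (1), with $\hat Z$ in place of $Z$.

**Step 3.** Reject $H_0$ if $\hat\wp=P_*(\hat T^*\ge\hat T)$ is at most $\alpha$.

As usual, $P_*$ can be evaluated by simulating the weights. The procedure requires neither imputation nor knowledge of the tails of the abundances.

## 5 Assumptions for the Theoretical Results

The following conditions are imposed for all $i,j,k$, with a constant $b>0$ and a sequence $B_n\ge1$.

**(B.1)** $\Gamma_{jj}^{(k)}\ge b$ and $n_k^{-1}\sum_iE(Z_{ij}^{(k)}-\nu_j^{(k)})^4\le B_n^2$.

**(B.2)** $B_n^2\Lambda^5=o(n)$, and one of the following holds:

- (i) $E\exp(|Z_{ij}^{(k)}-\nu_j^{(k)}|/B_n)\le2$.
- (ii) For a fixed $q>2$, $E\|Z_i^{(k)}-\nu^{(k)}\|_\infty^q\le B_n^q$ and $B_n^2\Lambda^{3-2/q}=o(n^{1-2/q})$.

**(B.3)** $M_i^{(k)}\ge4L$, and $E(M_i^{(k)}X_{ij}^{(k)})^{-a}\le m^{-a}$ for some $a,m>0$, which may depend on $n$.

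The number $m$ is an effective count per taxon. Assumption (B.3) places no almost-sure lower bound on any abundance. With $\gamma=\min(a,1)$, define
$$\beta=\frac1a\Big(\frac{64\lceil a\rceil^4}{Lm}\Big)^a,\qquad v=\frac1{\gamma^2m^\gamma}+128^L\Big(\frac{2a}m\Big)^a,\qquad \kappa=\frac1\gamma+8^L,$$
$$\epsilon=\sqrt N\,\beta+\sqrt{v\Lambda}+\frac{\kappa\Lambda\log N}{\sqrt n}.\tag{4}$$
We also allow *infinite depth*, meaning that the compositions are observed. In that case $\hat Z=Z$, (B.3) is omitted, and $\epsilon=0$.

Assumptions (B.1) and (B.2) are weaker than those of Bhattacharjee et al. (2026). By the first lemma of their Appendix A, their (A.2) and (A.3), with (A.4) or (A.5), give our moment conditions after $B_n$ is multiplied by 16. Their balance condition (A.1) and the growth conditions in their proof give our growth conditions.

To express depth in reads per taxon, we use two classes of laws. Fix $A\ge3$. Both classes satisfy (B.1) and (B.2)(i) with a constant $B_n=B$. In addition, for a fixed $a>0$ or $\tau>0$,
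$$\mathcal P_a:\quad E(pX_{ij}^{(k)})^{-a}\le A^a;\qquad\qquad \mathcal G_\tau:\quad E(pX_{ij}^{(k)})^{-s}\le A^se^{s^2\tau^2/2}\ \text{ for all }s\ge1.$$
The second bound holds for logistic-normal compositions $X\propto e^V$ with $|E(V_l-V_j)|\le\log A$ and $\operatorname{Var}(V_l-V_j)\le\tau^2$. To see this, apply Minkowski's inequality to $1/X_j=\sum_le^{V_l-V_j}$. A limit holds *on* a class if it holds along every sequence of laws in that class.

## 6 Theoretical Guarantees and Their Sharpness

**Theorem 1 (Valid size and agreement with the exact-composition test).** *Assume (B.1)–(B.3) and $\epsilon\sqrt\Lambda\to0$. Then, whatever the group means,*
$$\hat\wp-\wp\to0\quad\text{in probability}.$$
*Under $H_0$, $P(\hat\wp\le\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

For depths too low for Theorem 1, define the *guarded* p-value
$$\wp^\dagger=P_*(\hat T^*\ge\hat T-144\epsilon).$$
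Unlike $\hat\wp$, it requires known values of $a$ and $m$. Put $\bar\sigma^2=\max_{j,k}\Gamma_{jj}^{(k)}$, so that $\bar\sigma^2\le B_n$.

**Theorem 2 (Level and consistency without a condition on $\epsilon$).** *Assume (B.1)–(B.3). Under $H_0$, $\limsup P(\wp^\dagger\le\alpha)\le\alpha$. If*
$$\Psi(\nu)>4\bar\sigma\sqrt\Lambda+288\epsilon,\tag{5}$$
*then both $\wp^\dagger$ and $\hat\wp$ tend to zero in probability.*

**Remark 1.** At infinite depth, these theorems imply Theorems 1 and 2 of Bhattacharjee et al. (2026). Indeed, $\|G_px\|_\infty\ge\|x\|_\infty-p^{-1}\|x\|_1$, so their (A.1) and (A.6), with a large enough constant, imply (5). In this special case, the weaker growth, moment and balance conditions follow directly from Chernozhukov et al. (2023), and we do not claim them as new. Our proofs of Theorems 1 and 2 use (B.1) and (B.2) only through Lemma 1 below. Any further relaxation of that lemma therefore carries over to counts.

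For the next two results, put
$$\rho=\sqrt{\Lambda/N}+(D\log N)^{-a},\qquad D_a=\frac{(N\log N)^{1/(2a)}}{\log N},$$
and fix $\eta\in(0,1)$.

**Theorem 3 (Sufficient depth).** *Suppose that $N=O(n)$, $\Lambda^5=o(N)$, and every depth is at least $Dp$, where $D\ge\log N$.*

*(a) On $\mathcal P_a$, the guarded test with $m=D/A$ has asymptotic level $\alpha$. For some constant $C$, its power tends to one whenever $\max_{k<l}\|\nu^{(k)}-\nu^{(l)}\|_\infty\ge C\rho$.*

*(b) Let $\log p=O(\log N)$. The conclusions of Theorem 1 hold on $\mathcal P_a$ if $D/D_a\to\infty$. They hold on $\mathcal G_\tau$ if $\log D\ge(1+\eta)\tau\sqrt{\log N}$.*

**Theorem 4 (Necessary depth).** *Let $K=2$, $n_1=n_2$, and let $p$ be even, with $\log N=O(\log p)$ and $\Lambda^5=o(N)$. Let every depth equal $Dp$, where $D\ge\log N$. Take $1/b$ and $B$ large enough in terms of $A$ and of $a$ or $\tau$.*

*(a) There is a constant $c>0$ with the following property. Every test based on the counts that has asymptotic level $\alpha$ on $\mathcal P_a$ has power at most $\alpha+o(1)$ along some sequence in $\mathcal P_a$ with $\|\nu^{(1)}-\nu^{(2)}\|_\infty\ge c\rho$.*

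*(b) Let $\log p\asymp\log N$. If $D/D_a\not\to\infty$, then no statistic $\tilde\wp$ of the counts satisfies $\tilde\wp-\wp\to0$ in probability on $\mathcal P_a$. The same is true on $\mathcal G_\tau$ if $\log D\le(1-\eta)\tau\sqrt{\log N}$.*

*Both statements allow randomized procedures.*

Thus $\rho$ is the minimax separation rate. The exact-composition rate $\sqrt{\Lambda/N}$ survives if and only if $D\gtrsim(N/\Lambda)^{1/(2a)}/\log N$. In polynomial dimension, the EBC p-value is recoverable on $\mathcal P_a$ if and only if $D/D_a\to\infty$, and the single score (3) attains this threshold for every $a$.

**Theorem 5 (Failure of zero replacement).** *Take the design of Theorem 4(b), with $D/\log N\to\infty$ and $D=o(\sqrt{N/\log N})$. There are null distributions with bounded, independent log-bases, satisfying (A.1)–(A.4) of Bhattacharjee et al. (2026), for which the following holds. If EBC is applied to the observed proportions after any replacement rule that leaves a zero-free table unchanged, its type I error tends to one.*

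**Remark 2.** The distributions in Theorem 5 belong to every $\mathcal G_\tau$, with $A=e^4$ and suitable $b,B$. For example, at $D\asymp N^{1/3}$ our test has limiting size $\alpha$, while the zero-replacement test has limiting size one.

## 7 Conclusion and Discussion

The guarantees of EBC do not require exact compositions. A change of score recovers them from counts, at a depth that cannot be lowered in the sense of Theorem 4.

The results are asymptotic, and we report no numerical study. The constants are not optimized, and the guard is conservative. At realistic sample sizes our rule gives $L=1$, so the score is essentially the harmonic number. The growing polynomial correction supplies the final factor $\log N$ needed for optimality. The model covers sampling zeros, but not structural zeros or additional dropout. The threshold for recovering the p-value is shown to be sharp only in polynomial dimension, whereas the separation rate is sharp throughout the range of Theorem 4(a).

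## 8 Appendix

### Appendix A: proofs of the main theorems

The letters $c,C$ denote positive constants that do not depend on $n$. We use three results from Chernozhukov et al. (2023), numbered as in the arXiv version.

**(F1)** (Theorems 3.1–3.4.) Assume (B.1) and (B.2). In case (i), let $\delta_n=(B_n^2\Lambda^5/n)^{1/4}$. In case (ii), let $\delta_n$ be the maximum of this quantity and $(B_n^2\Lambda^{3-2/q}/n^{1-2/q})^{1/2}$. Uniformly over closed rectangles, the law of the centered group mean $\bar Z^{(k)}-\nu^{(k)}$ is within $C\delta_n$ of $N(0,\Gamma^{(k)}/n_k)$. With probability at least $1-C\delta_n$, so is the conditional law of $n_k^{-1}\sum_i(\xi_i^{(k)}-1)Z_i^{(k)}$.

**(F2)** (Proposition 3.1, Nazarov's inequality.) The maximum of $d\ge2$ jointly Gaussian variables with variances at least $b$ falls in a given interval of length $t$ with probability at most $tb^{-1/2}(\sqrt{2\log d}+2)$.

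**(F3)** (Proposition 3.2.) If the diagonal entries of $\Gamma$ are at least $b$, then $N(0,\Gamma)$ and $N(0,\Gamma')$ differ on rectangles of $\mathbb R^p$ by at most $C(b)\max_{j,l}|\Gamma_{jl}-\Gamma'_{jl}|^{1/2}\log p$.

We next state five lemmas, which are proved in Appendix B. Let $Y^{(k)}\sim N(0,\Gamma^{(k)}/n_k)$ be independent, and let $F$ be the distribution function of $\Psi(Y)$.

**Lemma 1.** *Under (B.1) and (B.2), for every deterministic sequence $x$,*
$$\sup_t|P\{\Psi(\bar Z-\nu+x)\le t\}-P\{\Psi(Y+x)\le t\}|\to0,\qquad \sup_t|P_*(T^*\le t)-F(t)|=o_P(1).$$
*Moreover, $F$ is $C\sqrt\Lambda$-Lipschitz and $F(2\bar\sigma\sqrt\Lambda)\to1$.*

**Lemma 2.** *Let $L\ge1$ be any integer. Suppose that $R\mid(X,M)\sim\operatorname{Binomial}(M,X)$, $M\ge4L$ and $E(MX)^{-a}\le m^{-a}$. Then $W=h_M(R)-\log X$ satisfies*
$$|EW|\le\beta,\qquad E\cosh(tW)\le1+5vt^2\quad\text{for }|t|\le1/(2\kappa).$$
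*In particular, $EW^2\le10v$.*

**Lemma 3.** *Under (B.3), $P(|\hat T-T|>72\epsilon)\to0$ and $P_*(|\hat T^*-T^*|>72\epsilon)=o_P(1)$.*

The next lemma is an explicit form of a fact about polynomial approximation of the logarithm used by Wu and Yang (2016).

**Lemma 4.** *For every integer $\ell\ge1$, there are probability laws $\varrho_+,\varrho_-$ on $[1/4,\ell^2]$ with equal moments up to order $\ell$ and $\int\log y\,d(\varrho_+-\varrho_-)\ge1/24$.*

The lower bounds use compositions of the form
$$(X_{2t-1},X_{2t})=\frac2p(U_t,1-U_t),\qquad t=1,\dots,p/2,\tag{6}$$
where the variables $U_t$ are independent across pairs and samples. Let $\zeta(u)=\frac12\log\{u/(1-u)\}$, and let $\mathcal L_0$ be uniform on $\{1/3,2/3\}$. Given $\ell\ge10$, $c_*\ge\max(32,2\ell/D)$ and $0<\omega\le1/2$, define
$$\mathcal L_\pm=(1-\omega)\mathcal L_0+\omega\,\tilde\varrho_\pm,$$
where $\tilde\varrho_\pm$ is the image of $\varrho_\pm$ under $y\mapsto y/(c_*D\ell)$.

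**Lemma 5.** *In model (6) at depth $Dp$, the following hold.*

*(a) $\int\zeta\,d(\mathcal L_+-\mathcal L_-)\ge\omega/50$.*

*(b) Both coordinates of a pair with law $\mathcal L_\pm$ satisfy $E(pX_j)^{-s}\le(3/2)^s+\omega(2c_*D\ell)^s$ for all $s>0$.*

*(c) Changing the law of one pair in one sample from $\mathcal L_+$ to $\mathcal L_-$ changes the law of the counts by at most $e^{-\ell}$ in total variation.*

*Proof of Theorem 1.* Lemma 3 gives
$$P_*(T^*\ge T+144\epsilon)-o_P(1)\le\hat\wp\le P_*(T^*\ge T-144\epsilon)+o_P(1).$$
By Lemma 1 and $\epsilon\sqrt\Lambda\to0$, both bounds equal $1-F(T)+o_P(1)$. The same lemma gives
$$\wp=1-F(T)+o_P(1),\tag{7}$$
which proves the first assertion.

Under $H_0$ we have $T=\Psi(\bar Z-\nu)$. Since $F$ is continuous, Lemma 1 shows that $F(T)$ converges in law to the uniform distribution on $[0,1]$. Hence so do $\wp$ and $\hat\wp$. Note that (7), and the uniform limit of $\wp$ under $H_0$, require only (B.1) and (B.2). ∎

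*Proof of Theorem 2.* Lemma 3 gives $\wp^\dagger\ge\wp-o_P(1)$. The level statement follows because $\wp$ is asymptotically uniform under $H_0$.

By Lemma 1 and the triangle inequality, $T\ge\Psi(\nu)-2\bar\sigma\sqrt\Lambda$ with probability tending to one. Under (5), Lemmas 3 and 1 then give
$$\hat\wp\le\wp^\dagger\le P_*(T^*\ge T-288\epsilon)+o_P(1)\le P_*(T^*>2\bar\sigma\sqrt\Lambda)+o_P(1)=o_P(1).\qquad∎$$

*Proof of Theorem 3.* We have $L\asymp\log N$ and $8^L\le128^L\le128N^{1/6}$. Eventually every depth is at least $4L$.

(a) On $\mathcal P_a$, (B.3) holds with $m=D/A$, and eventually $m\ge1$. Thus
$$\frac\epsilon{\sqrt N}\le C\Big\{(DL)^{-a}+\sqrt{\frac\Lambda N}+\sqrt{\frac{N^{1/6}D^{-a}\Lambda}N}+\frac{N^{1/6}\Lambda\log N}N\Big\}.$$
The third term in braces is at most $(DL)^{-a}+L^aN^{1/6}\Lambda/N$. Since $\sqrt{\Lambda/N}=o(N^{-2/5})$, we obtain $\epsilon\le C\sqrt N\rho$. Also,
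$$\Psi(\nu)\ge\sqrt{n/2}\,\max_{k<l}\|\nu^{(k)}-\nu^{(l)}\|_\infty.$$
Theorem 2 now applies.

(b) Here $\Lambda\asymp\log N$. In both cases $\gamma$ is bounded below, so the last term of (4) is $o(\Lambda^{-1/2})$. It remains to show that $\beta\sqrt{N\Lambda}\to0$ and $v\Lambda^2\to0$.

On $\mathcal P_a$, we have $\beta\sqrt{N\Lambda}\le C(D_a/D)^a\to0$. Moreover, $v\le CD_a^{-\gamma}+CN^{1/6}D_a^{-a}\le CN^{-c}$.

On $\mathcal G_\tau$, choose
$$a=(1+\eta)\sqrt{\log N}/\tau,\qquad m=e^{a\tau^2/2}/A.$$
Eventually $a\ge1$. Since $\log D\ge a\tau^2$, (B.3) holds. As $a\log a=o(\log N)$, both $\beta$ and $(2a/m)^a$ are at most $N^{-(1+\eta)^2/2+o(1)}$. Finally, $\gamma=1$ and $\Lambda^2/m\to0$. Both required limits follow. ∎

*Proof of Theorem 4.* We use model (6) with $\ell\asymp\log N$. Since $D\ge\log N$, we may take $c_*$ constant. By Lemma 5(b), the moment bound defining $\mathcal P_a$ holds if
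$$\omega\le c_a(2c_*D\ell)^{-a},\qquad c_a=\min\{1/2,\ 3^a-(3/2)^a\}.\tag{8}$$
Since $sx\le s^2\tau^2/2+x^2/(2\tau^2)$, the bound defining $\mathcal G_\tau$ holds if
$$\omega\le\exp\{-\log^2(2c_*D\ell)/(2\tau^2)\}.\tag{9}$$

All the models below also satisfy (B.1) and (B.2)(i). Indeed, $pX_j\le2$ and one fixed negative moment of $pX_j$ is bounded. Hence $\log(pX_j)$ has bounded sub-exponential norm, and by the triangle inequality so does $Z_j-\nu_j$. Each $U_t$ takes each of the values $1/3$ and $2/3$ with probability at least $1/4$, so $\operatorname{Var}(\log X_j)\ge c$. Independence of the pairs gives $\operatorname{Var}(p^{-1}\sum_j\log X_j)=O(1/p)$. Thus $\operatorname{Var}(Z_j)$ is eventually bounded below.

(a) Since $\nu_{2t-1}-\nu_{2t}=2E\zeta(U_t)$, a difference $\delta$ between the groups in any $E\zeta(U_t)$ gives $\|\nu^{(1)}-\nu^{(2)}\|_\infty\ge|\delta|$. We give one construction for each term of $\rho$.

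First take $\ell=\lceil2\log N\rceil$ and equality in (8). Under the null, pair 1 has law $\mathcal L_+$ in both groups and all other pairs have law $\mathcal L_0$. Under the alternative, pair 1 has law $\mathcal L_-$ in group 2. By Lemma 5, the separation is at least $c(D\log N)^{-a}$, while the laws of the counts are within $Ne^{-\ell}\to0$ in total variation.

The second construction is the usual sparse mixture; compare Cai, Liu and Xia (2014). Under the null, every pair has law $\mathcal L_0$. Under the alternative, one uniformly chosen index $t$ has $P(U_t=2/3)=1-P(U_t=1/3)=1/2+\vartheta$ throughout group 2, where $\vartheta^2=\log p/(8n)\to0$. The separation is at least $\vartheta\log2\ge c\sqrt{\Lambda/N}$. Even if the compositions are observed, the chi-square divergence of the mixture from the null is
$$\frac2p\{(1+4\vartheta^2)^n-1\}\le2p^{-1/2}\to0.$$

In each construction, some alternative therefore has power at most $\alpha+o(1)$. For each $N$, choose the construction corresponding to the larger term of $\rho$.

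(b) Take $\ell=\lceil2\log(Np)\rceil$ and $\omega=c_0/\sqrt{N\log N}$. For $\mathcal P_a$, pass to a subsequence on which $D/D_a$ is bounded. Then (8) holds for a small constant $c_0$. For $\mathcal G_\tau$, the right side of (9) is at least $N^{-(1-\eta)^2/2-o(1)}$, so (9) holds eventually. In both cases $\log D=O(\log N)$.

Under the null, all pairs have law $\mathcal L_+$. Under the alternative, all pairs in group 2 have law $\mathcal L_-$. By Lemma 5(c), the two laws of the counts are within $Npe^{-\ell}\to0$ in total variation.

Suppose that $\tilde\wp$ exists. It is asymptotically uniform under the null, and hence under the alternative. Consequently $\wp$ is asymptotically uniform under the alternative. We show that this is false.

Let $\sigma_0=\frac12\log2$. When all pairs have law $\mathcal L_0$, the CLR covariance matrix $\Gamma_0$ is block diagonal with blocks
$$\sigma_0^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
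Under $\mathcal L_\pm$ we have $|\log(pX_j)|\le C\log N$. The covariance matrix of $\log X$ therefore differs entrywise by $O(\omega\log^2N)$ from its value under $\mathcal L_0$. The absolute row sums of $G_p$ are at most 2, so the same bound holds for $\Gamma^{(k)}-\Gamma_0$. By (F3), applied one group at a time as in the proof of Lemma 1, both matrices $\Gamma^{(k)}$ may be replaced by $\Gamma_0$ in Lemma 1 and in (7).

Within a group, the pairs are identically distributed, so $\nu_{2t-1}=-\nu_{2t}=E\zeta(U_t)$. Let $g,g_1,g_2,\dots$ be independent standard normal variables, and let $F_0$ be the distribution function of $\sigma_0\max_{t\le p/2}|g_t|$. Under the alternative,
$$\wp=1-F_0(T)+o_P(1),\qquad P(T\le\sigma_0z)=P(|g+\theta|\le z)^{p/2}+o(1)\tag{10}$$
uniformly in $z$, where Lemma 5(a) gives
$$\theta\ge\frac{\omega\sqrt{n/2}}{50\sigma_0}\ge\theta_0:=\frac c{\sqrt{\log p}}.$$

Choose $z$ such that $P(|g|\le z)^{p/2}=1/2$. Then $z\sim\sqrt{2\log p}$. The probability $P(|g+\theta|>z)$ is increasing in $\theta\ge0$, so
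$$P(|g+\theta|>z)\ge e^{-\theta_0^2/2}E[\cosh(\theta_0g)1\{|g|>z\}]\ge(1+c')P(|g|>z)$$
eventually, for a constant $c'>0$. Bernoulli's inequality and (10) give
$$\limsup P\{F_0(T)\le1/2\}=\limsup P(T\le\sigma_0z)\le2^{-(1+c')}<1/2.$$
This contradicts the asymptotic uniformity of $\wp$. ∎

*Proof of Theorem 5.* Let $X_i^{(k)}\propto\exp(V_i^{(k)})$, where the $V_{ij}^{(k)}$ are independent and uniform on $\{\pm\sigma_j^{(k)}\}$. Take $\sigma_j^{(1)}=1$ for $j\le p/2$ and $\sigma_j^{(1)}=2$ otherwise, and put $\sigma_j^{(2)}=3-\sigma_j^{(1)}$. The log-bases are centered, bounded and independent, with variances at least one. Thus $H_0$ and (A.1)–(A.4) hold. Also, $e^{-4}\le pX_{ij}^{(k)}\le e^4$.

Since $D/\Lambda\to\infty$, the binomial Chernoff bound gives
$$\max_{i,j,k}\big|R_{ij}^{(k)}/(DpX_{ij}^{(k)})-1\big|=o_P(1).\tag{11}$$
With probability tending to one there are therefore no zeros, and the test uses the uniformly bounded vectors $G_p\log R_i^{(k)}$. We work on this event. By Hoeffding's inequality, the bootstrap critical value is at most $C\sqrt\Lambda$.

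For an array $f$, put $\Delta(f)=\bar f_1^{(1)}-\bar f_p^{(1)}-\bar f_1^{(2)}+\bar f_p^{(2)}$, where bars denote group means. The test statistic is at least $\frac12\sqrt{n/2}\,|\Delta(\log R)|$.

Apply Lemma 2 with $L=1$, $a=2$ and $m=e^{-4}D$. For positive counts, this score equals $H_R-H_M$. Since $\Delta(\log X)=\Delta(V)=O_P(n^{-1/2})$, we obtain
$$\Delta(H_R)=O_P(D^{-2}+n^{-1/2})=o_P(1/D).$$
Up to an additive constant, $\log r=H_r-1/(2r)+O(r^{-2})$. Together with (11), this gives
$$\Delta(\log R)=-\frac1{2D}\,\Delta\Big(\frac1{pX}\Big)+o_P(1/D).$$
In either group, $E(1/X_j)=1+\cosh\sigma_j\sum_{l\ne j}\cosh\sigma_l$. Hence
$$E\Delta\{1/(pX)\}=(1-2/p)(\cosh^21-\cosh^22),$$
and the variance of $\Delta\{1/(pX)\}$ is $O(1/n)$. The statistic thus exceeds $c\sqrt N/D$ with probability tending to one. Since $\sqrt\Lambda=o(\sqrt N/D)$, the result follows. ∎

### Appendix B: proofs of the auxiliary lemmas

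*Proof of Lemma 1.* When all but one of the $K$ arguments are fixed, the set $\{\Psi\le t\}$ is empty or a closed rectangle in the remaining argument. This remains true after a shift. The group means are independent, and their bootstrap versions are conditionally independent. We may therefore replace them by Gaussian vectors one at a time using (F1), with total error at most $CK\delta_n$.

The variable $\Psi(Y)$ is a maximum of at most $K^2p$ centered Gaussian variables, whose variances lie in $[b,\bar\sigma^2]$. Thus (F2) gives the Lipschitz bound. A union bound gives $1-F(2\bar\sigma\sqrt\Lambda)\le K^2pe^{-2\Lambda}\to0$. ∎

*Proof of Lemma 2.* First fix $M$, and put
$$\phi(u)=(1-u)^{M-L}Q\{Mu/(4L)\},\qquad 0\le u\le1.$$

*Step 1: the exact bias.* Multiply the $j$th term of $\phi$ by $\{u+(1-u)\}^{L-j}$ and expand. This gives
$$\phi(u)=\sum_{t=0}^L\phi_t\binom Mtu^t(1-u)^{M-t},\qquad \phi_0=1.$$
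Set $\phi_t=0$ for $t>L$, and let $f(x)=Eh_M(R)$ for $R\sim\operatorname{Binomial}(M,x)$. By (3), $h_M(r)-h_M(r-1)=(1-\phi_r)/r$ for $r\ge1$. Differentiating the binomial probabilities gives
$$xf'(x)=\sum_{r=1}^Mr\{h_M(r)-h_M(r-1)\}P(R=r)=1-\phi(x).$$
Since $f(1)=h_M(M)=0$,
$$f(x)-\log x=\int_x^1\frac{\phi(u)}u\,du.\tag{12}$$

*Step 2: decay of $\phi$.* Let $y=Mu/(4L)$ and $s=\lceil a\rceil$. If $0<y\le1$, then (2) gives
$$0\le J_{d_i}(y)\le\min\{1,(d_i^2y)^{-1}\}\le\min\{1,16i^4/(LMu)\}.$$
Using the second bound for the first $s$ factors, we get $|\phi(u)|\le\min[1,\{16s^4/(LMu)\}^s]$.

If $y\ge1$, then $|J_d(y)|\le(4y)^{d-1}$ and $(1-u)^{M-L}\le e^{-2Ly}$. Since $4y\le e^{3y/2}$,
$$|\phi(u)|\le e^{-Ly/2}\le e^{-\sqrt{LMu}/4}\le\min[1,\{64s^2/(LMu)\}^s].$$
The last step uses the inequality $e^{-x}\le(t/x)^t$, valid for $x,t>0$, with $t=2s$.

In both cases $|\phi(u)|\le\{64s^4/(LMu)\}^a$. Insert this bound in (12) and average over $(X,M)$ to obtain $|EW|\le\beta$.

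*Step 3: size of the correction.* The absolute values of the coefficients of $J_d$ sum to at most $8^{d-1}$. Hence $\sum_j|Q_j|\le8^L$. For $j\le t\le L$,
$$\binom{L-j}{t-j}\Big/\binom Mt=\frac{t!}{(t-j)!}\,\frac{(L-j)!}{(L-t)!}\,\frac{(M-t)!}{M!}\le(2L/M)^t.$$
Since $M\ge4L$, it follows that $|\phi_t|\le8^L2^{-t}$. The last sum in (3) is therefore bounded in absolute value by $8^L1\{r<L\}$.

Let $\lambda=(M+1)X$, and write $W=W_0+W_1$, where $W_0=\log\{(R+1)/\lambda\}$. Summing the inequalities $0\le t^{-1}-\log(1+t^{-1})\le\{t(t+1)\}^{-1}$ over $R<t\le M$ gives
$$|W_1|\le(R+1)^{-1}+8^L1\{R<L\}\le\kappa.\tag{13}$$

*Step 4: fluctuations.* Conditionally on $(X,M)$,
$$Ee^{-W_0}=1-(1-X)^{M+1}\le1,\qquad Ee^{W_0}\le1+\lambda^{-1}.$$
Also $E\lambda^{-\gamma}\le m^{-\gamma}$. Since $\gamma\le1$, conditional Jensen's inequality gives
$$E\cosh(\gamma W_0)\le1+\tfrac12m^{-\gamma},\qquad E(R+1)^{-2}\le E(R+1)^{-\gamma}\le m^{-\gamma}.$$
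Moreover,
$$P(R<L)\le2^LE2^{-R}\le2^LEe^{-MX/2}\le2^L(2a/m)^a.$$
Thus (13) gives $EW_1^2\le2v$.

Let $|t|\le1/(2\kappa)$, so that $2|t|\le\gamma$ and $2|tW_1|\le1$. The power series of $\cosh$ gives
$$\cosh(2tW_0)-1\le(2t/\gamma)^2\{\cosh(\gamma W_0)-1\},\qquad \cosh(2tW_1)-1\le4t^2W_1^2.$$
By convexity,
$$E\cosh(tW)\le\tfrac12E\{\cosh(2tW_0)+\cosh(2tW_1)\}\le1+t^2(\gamma^{-2}m^{-\gamma}+4v)\le1+5vt^2.\qquad∎$$

*Proof of Lemma 3.* The claim is trivial at infinite depth. Otherwise, fix $k$ and $j$, and let $W_i$ be the score error for taxon $j$ in sample $i$ of group $k$. These errors are independent. If $W_i'$ is an independent copy of $W_i$, then Jensen's inequality, convexity and Lemma 2 give
$$Ee^{t(W_i-EW_i)}\le E\cosh\{t(W_i-W_i')\}\le E\cosh(2tW_i)\le e^{20vt^2}$$
for $|t|\le1/(4\kappa)$.

Consider deterministic coefficients satisfying
$$\sum_i|w_i|\le2n_k,\qquad \sum_iw_i^2\le2n_k,\qquad \max_i|w_i|\le\log N.\tag{14}$$
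For $|t|\le t_0:=\sqrt n/(4\kappa\log N)$, the variable $S=n_k^{-1/2}\sum_iw_i(W_i-EW_i)$ satisfies $Ee^{tS}\le e^{40vt^2}$. Taking $t=\min\{t_0,\sqrt{\Lambda/(20v)}\}$ gives $P(|S|>4\Lambda/t)\le2e^{-2\Lambda}$, where
$$4\Lambda/t\le18\sqrt{v\Lambda}+16\kappa\Lambda\log N/\sqrt n.$$
Also, $|n_k^{-1/2}\sum_iw_iEW_i|\le2\sqrt N\beta$. Hence, outside an event of probability at most $2Kpe^{-2\Lambda}\to0$,
$$\Big|n_k^{-1/2}\sum_iw_iW_i\Big|\le18\epsilon\quad\text{for all }j\text{ and }k.\tag{15}$$

The difference $\hat Z_i^{(k)}-Z_i^{(k)}$ is $G_p$ applied to the vector of score errors, and
$$\Psi(\{G_px^{(k)}\}_k)\le4\max_k\sqrt{n_k}\,\|x^{(k)}\|_\infty.$$
Taking $w_i=1$ in (15) proves the first assertion.

For the second, condition on the weights and take $w_i=\xi_i^{(k)}-1$. The first bound in (14) always holds. The sum $\sum_iw_i^2$ is twice the number of coinciding pairs among $n_k$ uniform draws. The indicators of these coincidences are pairwise independent, so the sum has mean $n_k-1$ and variance at most $2n_k$. The second bound therefore fails with probability at most $2/n_k$. Since $P(\xi_i^{(k)}\ge t)\le1/t!$, the third fails with probability at most $N/\lceil\log N\rceil!\to0$.

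Thus $|\hat T^*-T^*|>72\epsilon$ has unconditional probability tending to zero. Markov's inequality gives the conditional statement. ∎

*Proof of Lemma 4.* Let
$$\mathcal Y=\{\tfrac14,\tfrac12\}\cup\{1^2,\dots,\ell^2\},\qquad \Pi(t)=\prod_{y\in\mathcal Y}(1-t/y),\qquad w_y=1/\Pi'(y).$$
Then $1/\Pi(t)=\sum_yw_y/(t-y)$. Since $\Pi$ has degree $\ell+2$, expansion at infinity gives $\sum_yw_yy^r=0$ for $0\le r\le\ell$. Integrating the partial fractions over the negative half-line, and using $\sum_y1/y<8$, gives
$$\sum_yw_y\log y=\int_0^\infty\frac{dt}{\Pi(-t)}\ge\int_0^\infty e^{-8t}\,dt=\frac18.$$

For $1\le r\le\ell$,
$$|\Pi'(r^2)|=\frac{(4r^2-1)(2r^2-1)}{r^2}\cdot\frac{(\ell+r)!(\ell-r)!}{2(\ell!)^2}\ge\frac{3r^2}2.$$
Also, $|\Pi'(1/4)|\ge2(1-\pi^2/24)>1$ and $|\Pi'(1/2)|\ge2(1-\pi^2/12)>1/3$. Hence $\sum_y|w_y|\le4+\pi^2/9<6$. The positive and negative parts of $\sum_yw_y\delta_y$ thus have the same mass, which is less than 3. Normalizing them gives $\varrho_+$ and $\varrho_-$. ∎

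*Proof of Lemma 5.* The laws $\tilde\varrho_\pm$ are supported on $[1/(4c_*D\ell),\bar u]$, where $\bar u=\ell/(c_*D)\le1/2$. Their $r$th moments agree for $r\le\ell$ and differ by at most $\bar u^r$ otherwise.

(a) By the power series of $\log(1-u)$, its integrals under these two laws differ by at most $2^{-\ell}$. Lemma 4 then gives the lower bound $\frac\omega2(1/24-2^{-\ell})\ge\omega/50$.

(b) We have $pX_j\ge2/3$ under $\mathcal L_0$, and $pX_j\ge1/(2c_*D\ell)$ under $\tilde\varrho_\pm$.

(c) The pair totals are multinomial with probabilities $2/p$, whatever the values of the $U_t$. Given these totals, the splits within the pairs are independent binomial mixtures. It therefore suffices to compare the splits of the altered pair. If its total is $S$, then
$$\binom Sju^j(1-u)^{S-j}=\sum_{r=j}^S(-1)^{r-j}\binom Sr\binom rju^r.$$
Integrate against $\mathcal L_+-\mathcal L_-$, take absolute values and sum over $j$. The conditional total variation distance is at most $\sum_{r>\ell}\binom Sr(2\bar u)^r$. Since $E\binom Sr\le(2D)^r/r!$, its expectation is at most
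$$\sum_{r>\ell}\frac{(4\ell/c_*)^r}{r!}\le\sum_{r>\ell}(e/8)^r\le e^{-\ell}.\qquad∎$$

## References

Aitchison, J. (1982). The statistical analysis of compositional data. *J. R. Stat. Soc. B* 44.

Bhattacharjee, M., Chakraborty, N., Das, S., Chakraborty, S., Liu, L., Shi, Y., Wylie, K. M., Wylie, T. N. and Stout, M. J. (2026). Testing microbiome community differences in high dimensions: a bootstrap approach for compositional data. arXiv:2607.26022.

Brill, B., Amir, A. and Heller, R. (2022). Testing for differential abundance in compositional counts data, with application to microbiome studies. *Ann. Appl. Stat.* 16.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. B* 76.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

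Cao, Y., Lin, W. and Li, H. (2018). Two-sample tests of high-dimensional means for compositional data. *Biometrika* 105.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2023). High-dimensional data bootstrap. *Annu. Rev. Stat. Appl.* 10. arXiv:2205.09691.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61.

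Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* 113.

Shi, P., Zhou, Y. and Zhang, A. R. (2022). High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis. *Biometrika* 109.

*Statistical limits and adaptive estimation of pass@N* (2026). arXiv:2612.08876.

Tang, W., Fačevicová, K., Nordhausen, K. and Taskinen, S. (2026). A critical comparison of handling zeros in high-dimensional compositional count data. arXiv:2605.22181.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Xue, K. and Yao, F. (2020). Distribution and correlation-free two-sample test of high-dimensional means. *Ann. Statist.* 48.
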